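# ONLY MIXTURES PRESERVE THE SIGN OF A CAUSAL EFFECT ON MULTIVARIATE DISTRIBUTIONAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the response of each unit is a distribution, a causal estimand requires a rule for averaging distributions. For one recorded variable, the standard choice is the Wasserstein barycenter. We prove that this choice has no sign-preserving counterpart for two or more variables. Suppose that a rule returns the common distribution when all units agree, and that it reports an improvement whenever every unit improves in the stochastic order. On distributions with positive densities in dimension $d\ge2$, the rule must then be a mixture with fixed weights. We assume no continuity, symmetry, equivariance, law of iterated expectations, or event-by-event condition. Every other rule that respects agreement can report harm from a continuous treatment that strictly benefits every unit. We also show that maximum mean discrepancies are the only metrics with sign-preserving Fréchet means, and that the conclusion is stable for rules that preserve means.

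## 1 INTRODUCTION

Causal inference compares a population under different treatments by averaging over its units. For scalar outcomes the average is a number. A wearable device, however, supplies thousands of records per person, and the natural outcome is their distribution. One must then decide what an average of distributions is.

Lin et al. (2021) chose the Wasserstein barycenter. Anonymous (n.d.), the starting point of this paper, carried that choice to continuous treatments and studied how working hours affect activity intensity. Both papers reject the Euclidean average of distribution functions, that is, the mixture, because it loses the shape of the individual distributions. Both consider one recorded variable.

Suppose that the device records a second variable, such as step cadence. Each outcome is now a joint distribution. One could average these with a multivariate barycenter, a regularized or sliced barycenter, an average of transport maps, or a learned network. A minimal requirement is that the answer have the correct sign. If a larger dose shifts every person's distribution upward, it should not make a favorable event less likely under the population summary.

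The univariate Wasserstein barycenter meets this requirement, as do infinitely many other univariate rules. We show that with two variables the requirement determines the estimand, and that it selects the mixture.

We make three contributions:

- We classify all sign-preserving averages of positive densities in dimension $d\ge2$, with no regularity assumption on the rule (Theorem 1).
- We show that every other average misreports some strictly beneficial continuous treatment (Theorem 2), and we determine the metrics that avoid this (Corollary 2).
- We prove that a mean-preserving rule with small sign errors is uniformly close to the mixture, whatever the population size (Theorem 3).

## 2 RELATED WORK

Causal inference with distributional outcomes was developed by Lin et al. (2021) and Anonymous (n.d.). Kurisu et al. (2024) treat geodesic spaces, assuming a law of iterated expectations for Fréchet means. Kurisu et al. (2026) extend the monotone response restriction of Manski (1997) to random objects. Agueh & Carlier (2011) introduced multivariate Wasserstein barycenters, and Zobel & Munk (2026) study the shapes that barycenters retain on the line. These works start from a geometry. We ask which averages are admissible in the first place.

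The closest results characterize the *linear opinion pool*; see Genest & Zidek (1986). Aczél & Wagner (1980) and McConway (1981) assume that the pooled probability of an event depends only on the individual probabilities of that event. Mongin (1995) and Gilboa et al. (2004) use unanimity on each event, which gives weights for one profile of nonatomic measures at a time. Thapa et al. (2026) use associativity to determine the weights of rules already assumed to return mixtures. Our hypothesis applies only when *all* units improve on *all* increasing events simultaneously, and the event-by-event structure has to be derived. Once we have it locally, we use the Cauchy-equation argument familiar from this literature.

The stochastic order is a lattice on the line but not in higher dimensions (Kamae et al., 1977; Müller & Scarsini, 2006). Hiai et al. (2018) construct order-preserving means of probability measures from independent draws. Their means generally do not return the common distribution when the inputs agree. Similar changes with dimension occur for strategy-proof voting (Moulin, 1980; Zhou, 1991) and for order automorphisms of spacetime (Zeeman, 1964). We do not use those results.

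## 3 BACKGROUND

### 3.1 NOTATIONS

Let $A$ be a continuous treatment and $\mathbf X$ the covariates. The potential outcome $\mathcal Y(a)$ is a probability law on $\mathcal I\subset\mathbb R^d$, a product of nonempty open intervals that may be unbounded. A population of $n\ge2$ units, or types of units, gives a *profile* $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ of laws. The set of probability vectors of length $n$ is $\Sigma_n$.

The coordinates of $z\in\mathbb R^d$ are $z^1,\dots,z^d$. Inequalities and maxima $\vee$ of vectors are coordinatewise, and $\mathbf 1$ is a vector of ones. We write $\delta_z$ for a point mass and $\lambda\oplus z$ for the translate of $\lambda$ by $z$. The set $\uparrow\! S$ consists of the points above some point of $S$, and $\downarrow\! S$ is defined likewise. A Borel set $B$ is *upper* if $B=\uparrow\! B$ and *lower* if $B=\downarrow\! B$.

### 3.2 CAUSAL ASSUMPTIONS

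We use stable unit treatment values, consistency, ignorability and overlap as in Anonymous (n.d.). Ignorability and overlap enter only in Section 4.3. Our theorems concern the definition of the estimand, so they apply even when every potential outcome is known.

### 3.3 WASSERSTEIN SPACE AND STOCHASTIC ORDER

Let $\mathcal P(\mathcal I)$ be the set of laws on $\mathcal I$, and let $\mathcal W_2(\mathcal I)$ consist of those with finite second moment. We write $\mathbb D_p$ for the $p$-Wasserstein distance, using the $\ell^1$ cost for $\mathbb D_1$. Our basic class of outcomes is

$$\mathcal D=\{\lambda\in\mathcal W_2(\mathcal I):\lambda\text{ has a Lebesgue density that is positive on }\mathcal I\}.$$

**Definition 1.** For finite measures of equal mass, $\mu\preceq\nu$ means that $\mu(U)\le\nu(U)$ for every upper set $U$. Profiles are compared entry by entry.

For laws, $\mu\preceq\nu$ holds if and only if there are $V\sim\mu$ and $V'\sim\nu$ with $V\le V'$ almost surely. It is also equivalent to $\int f\,d\mu\le\int f\,d\nu$ for all bounded nondecreasing Lipschitz $f$. The relation is a partial order and is closed under weak limits (Strassen, 1965; Kamae et al., 1977).

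Ordered real random variables with the same law are equal almost surely. Applying this to the coupling above gives a fact that we use repeatedly.

**Fact 1.** *Suppose that $\mu\preceq\xi\preceq\nu$, and that $\mu$ and $\nu$ have the same $k$th marginal for each $k\in J$. Then $\xi$ has these marginals too. On every set $\{z:z^k=y^k\text{ for }k\in J\}$, the restrictions of $\mu,\xi,\nu$ have equal mass and remain ordered.*

## 4 CAUSAL QUANTITIES

### 4.1 AVERAGING RULES AND CAUSAL MAPS

**Definition 2.** A *rule* is an arbitrary map $M:\mathcal D^n\to\mathcal P(\mathbb R^d)$. Its *causal map* at dose $a$ is $\mu_a=M(\mathcal Y_1(a),\dots,\mathcal Y_n(a))$. The rule is

1. *faithful* if $M(\lambda,\dots,\lambda)=\lambda$ for every $\lambda$;
2. *sign-preserving* if $\boldsymbol\lambda\preceq\boldsymbol\lambda'$ implies $M(\boldsymbol\lambda)\preceq M(\boldsymbol\lambda')$;
3. a *linear pool* if there is one $c\in\Sigma_n$ such that $M(\boldsymbol\lambda)=\sum_i c_i\lambda_i$ for every profile.

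We use the same terms for rules on other classes of laws.

For $d=1$, Anonymous (n.d.) represents $\mu_a$ by its quantile function and studies the causal effect map $\Delta_{a\bar a}=\mu_a^{-1}-\mu_{\bar a}^{-1}$. Sign preservation then says that $\Delta_{a\bar a}\ge0$ whenever every individual effect map is nonnegative.

### 4.2 PROPERTIES OF CAUSAL MAPS

The following examples show that the assumptions on dimension and support in our main theorem cannot simply be dropped.

**Proposition 1.** *Each of the following is faithful and sign-preserving:*

1. *a linear pool, in any dimension;*
2. *for $d=1$, the rule with quantile function $\phi(\lambda_1^{-1},\dots,\lambda_n^{-1})$, where $\phi$ is continuous and nondecreasing and $\phi(t,\dots,t)=t$;*
3. *on all laws, the rule returning the law of $V\vee b$, where $V\sim n^{-1}\sum_i\lambda_i$ and $b^k\in[-\infty,\infty)$ is the largest of the essential infima of the $k$th marginals of the $\lambda_i$.*

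The proof is in Appendix A. The second family contains the Wasserstein barycenter. The third rule sends $(\delta_x,\delta_y)$ to $\delta_{x\vee y}$, although it equals the mixture on $\mathcal D^n$.

### 4.3 ESTIMATORS

The mixture $\mu_a=\mathbb E[\mathcal Y(a)]$ is a classical estimand. Let $W$ be one record drawn from the observed outcome $\mathcal Y$. The causal assumptions give

$$\mu_a(B)=\mathbb E\big[\mathbb P(W\in B\mid A=a,\mathbf X)\big].$$

Regression, inverse weighting and doubly robust estimators for continuous treatments therefore apply to the scalar outcome $1\{W\in B\}$ (Colangelo & Lee, 2019). One record per unit suffices for identification.

## 5 THEORY

Throughout this section, $d\ge2$.

**Theorem 1.** *A rule on $\mathcal D^n$ is faithful and sign-preserving if and only if it is a linear pool.*

The proof is in Appendix B. It begins with discrete laws that share a little mass at a very low point and at a very high point. This mass lets us construct common upper and lower bounds, which force linearity when the laws differ slightly along a set of incomparable points. A second dimension then lets us split a large difference over many parallel lines, each carrying a small difference. Finally, positive densities always have enough mass in their tails to supply the two extreme points.

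A *population rule* $\mathbb M$ assigns a law to the distribution of a random outcome $\mathcal Y$ that takes finitely many values. It is faithful if it returns $\lambda$ when $\mathcal Y\equiv\lambda$. It is sign-preserving if $\mathcal Y\preceq\mathcal Y'$ almost surely implies $\mathbb M[\mathcal Y]\preceq\mathbb M[\mathcal Y']$.

**Corollary 1.** *The only faithful, sign-preserving population rule on $\mathcal D$ is $\mathbb M[\mathcal Y]=\mathbb E[\mathcal Y]$. This statement and Theorem 1 also hold on all of $\mathcal W_2(\bar{\mathcal I})$ for rules that are continuous in the individual laws, from $\mathbb D_2$ to weak convergence.*

In particular, no faithful, sign-preserving joint causal map can have the univariate Wasserstein barycenter as a marginal for all populations. The law of iterated expectations is a consequence of our two requirements.

Recall that a *maximum mean discrepancy* (MMD) is a metric of the form $D^2(\lambda,\nu)=\iint k\,d(\lambda-\nu)\,d(\lambda-\nu)$, with $k$ positive semidefinite (Gretton et al., 2012).

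**Corollary 2.** *Let $D$ metrize weak convergence on $\mathcal P([0,1]^d)$. Suppose that $\nu\mapsto\mathbb E D^2(\mathcal Y,\nu)$ has a unique minimizer for every finitely valued $\mathcal Y$. This Fréchet mean is sign-preserving if and only if $D$ is an MMD with a continuous kernel.*

The next result shows that the failure of other rules is not caused by ties.

**Theorem 2.** *Let $\mathcal I=\mathbb R^d$, and let $M$ be a faithful rule that is not a linear pool. There exist $t>0$, continuous dose-response curves $\mathcal Y_i:[0,1]\to\mathcal D$, and an upper set $U$ such that*

$$\mathcal Y_i(\bar a)\oplus t(a-\bar a)\mathbf 1\preceq\mathcal Y_i(a)\quad\text{for all }i\text{ and }\bar a<a,\qquad\text{yet}\qquad\mu_1(U)<\mu_0(U).$$

Finally, we allow small sign errors. Let $\mathcal L$ be the set of nondecreasing functions on $[0,1]^d$ that are 1-Lipschitz for the $\ell^1$ norm. A rule *preserves means with weights* $p\in\Sigma_n$ if $M(\boldsymbol\lambda)$ always has the mean of $\sum_i p_i\lambda_i$. Every selection of weighted Wasserstein barycenters has this property.

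**Theorem 3.** *For every $\eta>0$ there is $\varepsilon=\varepsilon(\eta,d)>0$ with the following property, for all $n$. Let $M:\mathcal P([0,1]^d)^n\to\mathcal P([0,1]^d)$ be faithful and preserve means with weights $p$. Suppose that*

$$\int f\,dM(\boldsymbol\lambda)\le\int f\,dM(\boldsymbol\lambda')+\varepsilon\quad\text{whenever }\boldsymbol\lambda\preceq\boldsymbol\lambda'\text{ and }f\in\mathcal L.\tag{1}$$

*Then $\mathbb D_1\big(M(\boldsymbol\lambda),\sum_i p_i\lambda_i\big)\le\eta$ for every profile.*

The corollaries are proved in Appendix C, and Theorems 2 and 3 in Appendices D and E.

## 6 AN EXPLICIT EXAMPLE

For rules that preserve shape, the sign error can be almost total. Take $d=n=2$ and $\mathcal I=\mathbb R^2$. Suppose that $M(\lambda\oplus x,\lambda\oplus(-x))=\lambda$ for all $\lambda$ and $x$, as holds for the Wasserstein barycenter.

Put $v=(1,-1)$ and fix $K\ge2$. Define

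$$\lambda=\mathrm{Unif}\{v,3v,\dots,(2K-1)v\},\qquad\lambda'=\mathrm{Unif}\{2v,4v,\dots,(2K-2)v,(2K,0)\}.$$

Each of $\lambda\oplus v$ and $\lambda\oplus(-v)$ becomes $\lambda'$ when one atom is moved upward. Hence both curves

$$\mathcal Y_\pm(a)=(1-a)\big(\lambda\oplus(\pm v)\big)+a\lambda'$$

increase with the dose. Convolve all these laws with $\gamma=\mathcal N(0,s^2I)$, which puts them in $\mathcal D$ and preserves the order. The causal maps are then $\mu_0=\lambda*\gamma$ and $\mu_1=\lambda'*\gamma$. For the upper set $U=\uparrow\!(\operatorname{supp}\lambda-\tfrac12\mathbf 1)$,

$$\mu_0(U)\to1,\qquad\mu_1(U)\to1/K\qquad\text{as }s\to0.$$

Both units benefit, while the reported probability of a favorable event falls from nearly one to nearly zero. The error is also visible in the joint distribution function. For $K=2$, its value at $2v+\frac12\mathbf 1$ rises from nearly $0$ to nearly $1/2$.

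## 7 CONCLUSION

With one recorded variable, a causal map can preserve both shape and sign. With two or more, preserving sign forces the mixture. Other summaries may be useful for describing a typical shape, but they can contradict an improvement shared by every unit.

Two questions remain open here: i) which rules survive if the correct sign is required only for orthants or for linear scores; and ii) the explicit dependence of $\varepsilon$ on $\eta$ in Theorem 3, which our compactness argument does not provide.

## A PROOF OF PROPOSITION 1

Part 1 follows from Definition 1. Part 2 holds because the stochastic order on the line is the pointwise order of quantile functions. In part 3, raising the profile raises both $b$ and the law of $V$, and $V\vee b$ is nondecreasing in both arguments. If all the laws agree, then $V\ge b$ almost surely. ∎

## B PROOF OF THEOREM 1

Only necessity remains to be proved. In Sections B.1 and B.2, let $Q=[0,1]^d$, with interior $Q^\circ$, and let $\mathcal F$ be the set of finitely supported laws on $Q$. Upper and lower sets are taken in $Q$. We first prove a discrete statement.

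**Proposition 2.** *Let $M:\mathcal F^n\to\mathcal P(Q)$ be faithful and sign-preserving. There is $c\in\Sigma_n$ such that $M(\boldsymbol\nu)\preceq\sum_i c_i\nu_i$ for every $\epsilon\in(0,\frac12)$ and every profile of the form*

$$\nu_i=\epsilon\delta_{\mathbf 0}+\epsilon\delta_{\mathbf 1}+\lambda_i,\qquad\lambda_i\text{ finitely supported in }Q^\circ.$$

### B.1 PROFILES THAT DIFFER BY A SMALL MASS

Call a profile $(\rho+\alpha_i)_{i\le n}$ *buffered* if $\rho$ and the $\alpha_i$ are finitely supported nonnegative measures, the $\alpha_i$ have a common mass $u$, and

$$\rho\{\mathbf 0\}\ge nu,\qquad\rho\{\mathbf 1\}\ge nu.$$

Since $\rho$ has mass $1-u$, this forces $u\le w:=1/(2n+1)$. Associate with the profile the signed measure of total mass $u$

$$\tau=M(\rho+\alpha_1,\dots,\rho+\alpha_n)-\rho.$$

**Lemma 1.** *For a buffered profile and any upper or lower set $B$,*

$$\min_i\alpha_i(B)\le\tau(B)\le\max_i\alpha_i(B).\tag{2}$$

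*If every $\alpha_i$ is carried by such a set $B$, then so is $\tau$.*

**Proof.** Let $B$ be a nonempty lower set, so that $\mathbf 0\in B$. Put $t=\min_i\alpha_i(B)$, and choose nonnegative measures $\beta_i\le\alpha_i|_B$ of mass $t$. The measure

$$\nu=\rho-(n-1)t\,\delta_{\mathbf 0}+\sum_j\beta_j+(u-t)\delta_{\mathbf 1}$$

belongs to $\mathcal F$. For each $i$,

$$\nu-(\rho+\alpha_i)=\sum_{j\ne i}(\beta_j-t\delta_{\mathbf 0})+\big[(u-t)\delta_{\mathbf 1}-(\alpha_i-\beta_i)\big].$$

Every term on the right is nonnegative on upper sets, so $\rho+\alpha_i\preceq\nu$. The two properties of $M$ give $\rho+\tau\preceq M(\nu,\dots,\nu)=\nu$. Thus $\tau(B)\ge\nu(B)-\rho(B)\ge t$.

The reflected construction gives the lower bound in (2) for upper sets. Taking complements gives the upper bounds.

Suppose that an upper set $B$ carries every $\alpha_i$. By (2), $\tau$ assigns zero to each lower set $B^c\cap\downarrow\! z$. Lower orthants determine a signed measure, so $\tau|_{B^c}=0$. The case of a lower set is symmetric. ∎

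A *staircase* is a tuple of points of $Q^\circ$ whose first coordinates strictly increase and whose second coordinates strictly decrease. Its points are pairwise incomparable.

**Lemma 2.** *There is $c\in\Sigma_n$ such that $\tau=\sum_i c_i\alpha_i$ for every buffered profile whose measures $\alpha_i$ are carried by one staircase, or by one axis-parallel line in $Q^\circ$.*

**Proof.** Let the staircase be $S=(x_1,\dots,x_K)$. By Lemma 1, $\tau$ is carried by $\uparrow\! S\cap\downarrow\! S=S$. Each $B\subset S$ equals $S\cap\uparrow\! B$, so (2) holds for *every* subset of $S$. Write

$$\alpha_i=\sum_kP_{ik}\delta_{x_k},\qquad\tau=\sum_k\tau_k\delta_{x_k},\qquad\tau_k\ge0.$$

*Step 1: the $\tau_k$ depend only on the matrix $P$.* Write $\rho=nu(\delta_{\mathbf 0}+\delta_{\mathbf 1})+\sum_l r_l\delta_{y_l}$. Hold all masses fixed, and vary the configuration consisting of the staircase and the points $y_l\in Q$.

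At a given configuration, put

$$U_k=\{z:z^j>x_k^j-t\text{ for all }j\}.$$

Choose a small $t>0$ such that the closure of $U_k$ contains no staircase point other than $x_k$, and no $y_l$ lies on its boundary. Keep these sets fixed. On a small sup-norm neighborhood of the configuration, no point enters or leaves any $U_k$. There, the mass that the output gives to $U_k$ is a constant plus $\tau_k$.

Any two configurations in this neighborhood lie below their coordinatewise maximum, which is also in the neighborhood. Passing to the maximum cannot decrease any $\tau_k$. Since $\sum_k\tau_k=u$, it changes none of them. The $\tau_k$ are therefore locally constant. The set of configurations is convex, so they are constant. Moving every $y_l$ to $\mathbf 0$ also removes the dependence on the $r_l$.

*Step 2: cumulative masses.* Take $u=w$ and $\rho=nw(\delta_{\mathbf 0}+\delta_{\mathbf 1})$. For $p\in[0,w]^n$, let $f(p)$ be the value of $\tau_1$ for the matrix with the two columns $p$ and $w\mathbf 1-p$. By (2), $f\ge0$, $f(0)=0$ and $f(w\mathbf 1)=w$.

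Consider a matrix with columns $P_1,\dots,P_K$, and let $k<K$. Raise $x_1,\dots,x_k$ to their maximum $x'$, and raise the other staircase points to their maximum $x''$. Then $(x',x'')$ is a staircase. The sets $\downarrow\! x'$ and $\downarrow\! x''$ meet $S$ in exactly the two respective groups. Sign preservation on these lower sets gives

$$\sum_{j\le k}\tau_j\ge f(P_1+\dots+P_k),\qquad\sum_{j>k}\tau_j\ge w-f(P_1+\dots+P_k).$$

The left sides sum to $w$, and hence

$$\tau_1+\dots+\tau_k=f(P_1+\dots+P_k).\tag{3}$$

*Step 3: $f$ is linear.* Let $p,q\ge0$ satisfy $\|p\|_\infty+\|q\|_\infty\le w$, and put $t=\|q\|_\infty$. Consider the four columns

$$p,\qquad q,\qquad(w-t)\mathbf 1-p,\qquad t\mathbf 1-q.$$

Every $\alpha_i$ gives mass $t$ to $\{x_2,x_4\}$, so $\tau_2+\tau_4=t$. By (3),

$$f(p+q)-f(p)+w-f((w-t)\mathbf 1+q)=t.$$

Subtracting the same identity at $p=0$ gives $f(p+q)=f(p)+f(q)$. With $e_i$ the coordinate vectors, it follows for every $p\in[0,w]^n$ that

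$$f(p)=nf(p/n)=n\sum_i f(p_ie_i/n)=\sum_i f(p_ie_i).$$

A nonnegative additive function on $[0,w]$ is linear. Thus $f(p)=c\cdot p$ with $c\in\Sigma_n$, and (3) proves the claim for $u=w$.

For $u<w$, Step 1 allows us to take $\rho=nw(\delta_{\mathbf 0}+\delta_{\mathbf 1})+(w-u)\delta_{x_1}$. Counting the last term as part of each $\alpha_i$ reduces this case to $u=w$.

*Step 4: lines.* Label the atoms on the line so that their first coordinates are nondecreasing and their second coordinates are nonincreasing. For small $\eta>0$, the points

$$x_k^-=x_k-\eta(K-k,k,0,\dots,0),\qquad x_k^+=x_k+\eta(k,K-k,0,\dots,0)$$

form two staircases, and $x_k^-\le x_k\le x_k^+$. The output lies between the two corresponding mixtures. Let $\eta\to0$. ∎

### B.2 PROOF OF PROPOSITION 2

Fix $\epsilon$, and put $\theta=\epsilon(\delta_{\mathbf 0}+\delta_{\mathbf 1})$ and $m=1-2\epsilon$. For finitely supported measures $\lambda_i$ of mass $m$ on $Q^\circ$, define

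$$G(\boldsymbol\lambda)=M(\theta+\lambda_1,\dots,\theta+\lambda_n)-\theta.$$

The output of $M$ lies between $\theta+m\delta_{\mathbf 0}$ and $\theta+m\delta_{\mathbf 1}$, so it has mass at least $\epsilon$ at each of $\mathbf 0$ and $\mathbf 1$. Hence $G(\boldsymbol\lambda)$ is a nonnegative measure of mass $m$. The map $G$ is sign-preserving. Let $c$ be the vector of Lemma 2.

**Lemma 3.** *The measures $G(\boldsymbol\lambda)$ and $\sum_i c_i\lambda_i$ have the same one-dimensional marginals.*

**Proof.** Fix a coordinate $k$. Let $\beta_i$ be the $k$th marginal of $\lambda_i$, and put $\bar\beta=\sum_i c_i\beta_i$. Choose $[s^-,s^+]\subset(0,1)$ carrying every $\beta_i$. Let $\pi$ be uniform on $K\ge n/\epsilon$ distinct points $y_1,\dots,y_K\in(0,1)^{d-1}$.

The profile $(\beta_i\otimes\pi)_i$, with $\beta_i$ in coordinate $k$, lives on $K$ parallel lines. Fix the $j$th line. On every other line, move all mass to $s^-$, or alternatively to $s^+$. This gives a lower profile and an upper profile. After $\theta$ is added, both are buffered with $u=m/K$, and their entries differ only on line $j$.

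By Lemma 2, their images under $G$ are their $c$-mixtures. These have equal marginals in all coordinates other than $k$, and both restrict to $K^{-1}\bar\beta\otimes\delta_{y_j}$ on line $j$. By Fact 1, $G((\beta_i\otimes\pi)_i)$ has the same restriction. Summing over $j$ accounts for all its mass, so

$$G((\beta_i\otimes\pi)_i)=\bar\beta\otimes\pi.$$

Now choose $\pi^-$ and $\pi^+$ close enough to the bottom and top corners that $\beta_i\otimes\pi^-\preceq\lambda_i\preceq\beta_i\otimes\pi^+$ for all $i$. Then $G(\boldsymbol\lambda)$ lies between two measures with $k$th marginal $\bar\beta$. ∎

Put $u_0=\min\{m,\epsilon/(n+1)\}$.

**Lemma 4.** *Let $x,v\in Q^\circ$ satisfy $x^k<v^k$ for all $k$, and let $0<u\le u_0$. Suppose that $\lambda_i=u\delta_x+(m-u)\delta_v$ for one index $i$, and $\lambda_j=m\delta_v$ for $j\ne i$. Then*

$$G(\boldsymbol\lambda)=c_iu\,\delta_x+(m-c_iu)\delta_v.$$

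**Proof.** Take $\eta>0$ with $x+\eta\mathbf 1$ strictly below $v$. Choose a staircase $S=(x_0,\dots,x_K)$ between $x$ and $x+\eta\mathbf 1$. Put $s=u/K$ and

$$\rho=\theta-s\delta_{\mathbf 0}+(m-u+s)\delta_v,$$

$$\alpha_i=s\sum_{k=1}^K\delta_{x_k},\qquad\alpha_j=s\delta_{x_0}+(u-s)\delta_v\quad(j\ne i).$$

This profile is buffered because $\epsilon-s\ge nu$. It is obtained from $(\theta+\lambda_l)_l$ by moving mass upward.

By Lemma 1, its measure $\tau$ is carried by $\uparrow\! S$. Hence $\tau(\downarrow\! B)=\tau(B)$ for $B\subset S$. For $k\ge1$, every $\alpha_l$ gives mass $s$ to $\downarrow\!\{x_0,x_k\}$. Therefore (2) yields

$$\tau\{x_0\}+\tau\{x_k\}=s.$$

Replacing $v$ by $x_1$ in the measures $\alpha_j$ gives a lower profile to which Lemma 2 applies. Comparing the outputs on $\downarrow\! x_0$ gives $\tau\{x_0\}\le(1-c_i)s$. Thus $\tau\{x_k\}\ge c_is$ for each $k\ge1$, and

$$(\rho+\tau)(\downarrow\!\{x_1,\dots,x_K\})\ge\epsilon-s+c_iu.$$

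Since $\theta+G(\boldsymbol\lambda)\preceq\rho+\tau$, we obtain $G(\boldsymbol\lambda)(\downarrow\!(x+\eta\mathbf 1))\ge c_iu-s$. Letting $K\to\infty$ and then $\eta\to0$ gives $G(\boldsymbol\lambda)(\downarrow\! x)\ge c_iu$.

By Lemma 3, the $k$th marginal of $G(\boldsymbol\lambda)$ is $c_iu\,\delta_{x^k}+(m-c_iu)\delta_{v^k}$. The mass in $\downarrow\! x$ must therefore sit at $x$ and equal $c_iu$. All remaining mass must sit at $v$. ∎

**Completion of the proof.** First suppose that every atom in the profile has mass at most $u_0$, and that the atoms of all the units have pairwise distinct first coordinates. Choose $t^-,t^+\in(0,1)$ such that every coordinate of every atom lies strictly between them. Put

$$v^-=(t^-,t^+,\dots,t^+),\qquad v^+=t^+\mathbf 1.$$

Fix an atom $x$ of $\lambda_i$, with mass $u$. Form $\boldsymbol\lambda'$ by raising coordinates $2,\dots,d$ of every other atom in the profile to $t^+$. Form $\boldsymbol\lambda^\pm$ by moving all these other atoms to $v^\pm$. Then

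$$\boldsymbol\lambda\preceq\boldsymbol\lambda',\qquad\boldsymbol\lambda^-\preceq\boldsymbol\lambda'\preceq\boldsymbol\lambda^+.$$

The pair $(v^-,x)$ is a staircase. Lemmas 2 and 4, respectively, give

$$G(\boldsymbol\lambda^\mp)=c_iu\,\delta_x+(m-c_iu)\delta_{v^\mp}.$$

Fact 1 with $J=\{2,\dots,d\}$ now shows that $G(\boldsymbol\lambda')\{x\}=c_iu$.

Let $H_x=\{z:z^1=x^1\}$. By Lemma 3, $G(\boldsymbol\lambda)$ and $G(\boldsymbol\lambda')$ have the same first marginal, and both give mass $c_iu$ to $H_x$. Fact 1 with $J=\{1\}$ gives

$$G(\boldsymbol\lambda)|_{H_x}\preceq G(\boldsymbol\lambda')|_{H_x}=c_iu\,\delta_x.$$

The disjoint sets $H_x$ carry all of $G(\boldsymbol\lambda)$. Summing over the atoms proves $G(\boldsymbol\lambda)\preceq\sum_i c_i\lambda_i$.

For a general profile, split the atoms into pieces of mass at most $u_0$. Increase their first coordinates by small amounts that make them distinct. Apply sign preservation and the case just proved, and let the displacements tend to zero. ∎

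### B.3 PASSAGE TO POSITIVE DENSITIES

Let $M$ now be a faithful, sign-preserving rule on $\mathcal D^n$. Fix finitely many profiles, and let $\Lambda$ be the finite set of their entries.

**Common bounds.** Draw one vector independently from each member of $\Lambda$, and let $\lambda^+$ be the law of their maximum. It dominates every member of $\Lambda$ and has finite second moment. It is absolutely continuous, because the maximum is always one of finitely many absolutely continuous vectors, obtained by choosing a draw for each coordinate. Its density is positive: given any value of the first draw, all other draws lie below it with positive probability. Thus $\lambda^+\in\mathcal D$.

The minimum similarly gives a common lower bound in $\mathcal D$. The outputs of our profiles lie between these bounds, so they are carried by $\mathcal I$.

**Discretization.** Fix $\eta\in(0,\frac14)$. Choose a compact box $[\ell,b']\subset\mathcal I$ with mass at least $1-\eta$ under every $\lambda\in\Lambda$. Choose $\epsilon\in(0,\eta]$ with $\lambda(\downarrow\!\ell)\ge\epsilon$ for all these laws, which is possible because their densities are positive. Enlarge $b'$ until $\lambda(\downarrow\! b')\ge1-\epsilon$ for all of them. Take $b\in\mathcal I$ strictly above $b'$, and now let $Q=[\ell,b]$.

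Split each $\lambda\in\Lambda$ into nonnegative measures

$$\lambda=\lambda^{\rm lo}+\lambda^{\rm mid}+\lambda^{\rm hi}.$$

Here $\lambda^{\rm lo}$ has mass $\epsilon$ and is carried by $\downarrow\!\ell$. The part $\lambda^{\rm hi}$ has mass $\epsilon$ and includes all the mass outside $\downarrow\! b'$. Choose a finitely valued Borel map $r:\downarrow\! b'\to Q^\circ$ with $z\vee\ell\le r(z)\le(z\vee\ell)+\eta\mathbf 1$. Writing $\#$ for push-forward, put

$$\nu_\lambda=\epsilon\delta_\ell+r_\#\lambda^{\rm mid}+\epsilon\delta_b.$$

The laws $\lambda$ and $\nu_\lambda$ can be coupled to lie within sup-distance $\eta$ with probability at least $1-3\eta$.

**A rule on discrete laws.** Choose $h_0\in(0,1)$ with $b+2h_0\mathbf 1\in\mathcal I$. Let $\zeta$ be the law of the maximum of independent draws from the laws $\lambda^{\rm hi}/\epsilon$, $\lambda\in\Lambda$, and from the uniform law on $b+[h_0,2h_0]^d$. It is absolutely continuous and has finite second moment.

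For $0<h<h_0$, let the Markov kernel $R_h$ send $b$ to $\zeta$, and every other $z\in Q$ to the uniform law on $z+[0,h]^d$. This kernel preserves the stochastic order. For a finitely supported law $\nu$ on $Q$, set

$$E_h\nu=(1-h)\,\nu R_h+h\lambda^+\in\mathcal D.$$

Then $E_h$ preserves order. Comparing the three parts of $\lambda$ separately, and using $\lambda\preceq\lambda^+$, gives

$$\lambda\preceq E_h\nu_\lambda\qquad(\lambda\in\Lambda).\tag{4}$$

Let $T$ be the coordinatewise projection onto $Q$. It is nondecreasing, and $T_\#E_h\nu\to\nu$ as $h\to0$. The rules

$$M_h(\boldsymbol\nu)=T_\#M(E_h\nu_1,\dots,E_h\nu_n)$$

are sign-preserving and take values in the compact space $\mathcal P(Q)$. By Tychonoff's theorem, they have a cluster point $\bar M$ for pointwise convergence as $h\to0$. It is sign-preserving because the order is closed, and faithful because $T_\#E_h\nu\to\nu$.

Apply Proposition 2 to $\bar M$, after rescaling $Q$. Together with (4), it gives $c\in\Sigma_n$ such that, for each of our finitely many profiles,

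$$T_\#M(\boldsymbol\lambda)\preceq\bar M(\nu_{\lambda_1},\dots,\nu_{\lambda_n})\preceq\sum_i c_i\nu_{\lambda_i}.$$

**Limits.** Let $\eta\to0$, choosing boxes that exhaust $\mathcal I$, and pass to a subsequence along which $c$ converges. The limit satisfies

$$M(\boldsymbol\lambda)\preceq\sum_i c_i\lambda_i\tag{5}$$

for each of the chosen profiles.

For any one profile, the vectors satisfying (5) form a closed subset of $\Sigma_n$. We have shown that these subsets have the finite intersection property. By compactness, one vector $c$ satisfies (5) for all profiles.

Reflecting $\mathcal I$ gives in the same way a vector $c'$ with $\sum_i c_i'\lambda_i\preceq M(\boldsymbol\lambda)$ for all profiles. Put $\lambda$ in position $i$ and $\lambda'$ in every other position. For every upper set $U$,

$$(c_i-c_i')\big(\lambda(U)-\lambda'(U)\big)\ge0.$$

Choose $\lambda,\lambda',U$ with $\lambda(U)\ne\lambda'(U)$, and then interchange the two laws. This gives $c_i=c_i'$. Hence $M(\boldsymbol\lambda)=\sum_i c_i\lambda_i$. ∎

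## C PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Fix type probabilities $p\in\Sigma_n$. As a function of the laws of the types, the population rule satisfies Theorem 1, with some weights $c(p)$. Let $g(t)$ be the first weight for $p=(t,1-t)$. Giving all types except $i$ the same law shows that $c_i(p)=g(p_i)$.

The weights sum to one for both $(s,t,1-s-t)$ and $(s+t,1-s-t)$. Hence $g(s+t)=g(s)+g(t)$. Since $g\ge0$ and $g(1)=1$, we have $g(t)=t$. The statements for continuous rules follow because $\mathcal D$ is dense in $\mathcal W_2(\bar{\mathcal I})$. ∎

**Corollary 2.** An MMD is a Hilbert distance between linear images of measures, so its Fréchet mean is the mixture.

Conversely, the Fréchet mean is faithful, and compactness and uniqueness make it continuous. If it is sign-preserving, Corollary 1 shows that it is the mixture. The remaining argument is a version of the classical characterization of losses minimized by the mean (Savage, 1971; Banerjee et al., 2005).

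Fix a finitely valued $\mathcal Y$ with mixture $\bar\lambda$, and put

$$h(\nu)=\mathbb ED^2(\mathcal Y,\nu)-D^2(\bar\lambda,\nu).$$

For a law $\nu_0$ and $0<t<1$, let

$$R_1(t)=\min_\nu\big\{t\,\mathbb ED^2(\mathcal Y,\nu)+(1-t)D^2(\nu_0,\nu)\big\}.$$

Define $R_2$ in the same way with $\mathcal Y$ replaced by $\bar\lambda$. Both minima are attained at $\nu_t=t\bar\lambda+(1-t)\nu_0$, so $R_1(t)-R_2(t)=t\,h(\nu_t)$.

Each $R_j$ is concave, and the slope in $t$ of its objective at $\nu_t$ is a continuous supergradient. Thus both are differentiable, with $R_1'(t)-R_2'(t)=h(\nu_t)$. It follows that $(R_1-R_2)/t=h(\nu_t)$ is constant. Letting $t$ tend to $0$ and to $1$ gives $h(\nu_0)=h(\bar\lambda)$, so $h$ is constant.

Consequently,

$$\kappa(\lambda,\nu)=\tfrac12\big[D^2(\lambda,\delta_{\mathbf 0})+D^2(\nu,\delta_{\mathbf 0})-D^2(\lambda,\nu)\big]$$

is affine in $\lambda$, and by symmetry in $\nu$. By continuity, $\kappa(\lambda,\nu)=\iint k\,d\lambda\,d\nu$, where $k(x,y)=\kappa(\delta_x,\delta_y)$. Expanding gives $D^2(\lambda,\nu)=\iint k\,d(\lambda-\nu)\,d(\lambda-\nu)$.

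This quadratic form is nonnegative on signed measures of mass zero. Since $k(\mathbf 0,\cdot)=0$, any signed measure can be given mass zero by adding an atom at $\mathbf 0$, without changing the form. So $k$ is positive semidefinite. ∎

## D PROOF OF THEOREM 2

Translations of profiles act on every entry. Suppose that

$$M(\boldsymbol\lambda)\preceq M(\boldsymbol\lambda'\oplus t\mathbf 1)\quad\text{whenever }\boldsymbol\lambda\preceq\boldsymbol\lambda'\text{ and }t>0.\tag{6}$$

Then $t\mapsto M(\boldsymbol\lambda\oplus t\mathbf 1)$ is nondecreasing. Its values are tight for $|t|\le1$, and their integrals against bounded continuous nondecreasing functions are monotone in $t$. It therefore has one-sided weak limits $M^\pm(\boldsymbol\lambda)$ at $t=0$.

Both $M^+$ and $M^-$ are faithful. Both are sign-preserving: apply (6) to the pairs of shifts $(t,2t)$ and $(-2t,-t)$, and let $t\downarrow0$. By Theorem 1 they are linear pools. Since $M^-\preceq M\preceq M^+$, the last step of Appendix B shows that their weights agree. Then $M$ is a linear pool, contrary to assumption.

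So (6) fails for some $\boldsymbol\lambda\preceq\boldsymbol\lambda'$, some $t>0$ and some upper set $U$. The curves

$$\mathcal Y_i(a)=\big((1-a)\lambda_i+a\lambda_i'\big)\oplus at\mathbf 1$$

have the required properties. ∎

## E PROOF OF THEOREM 3

Put $\sigma(z)=\sum_k z^k$. If $f\in\mathcal L$, then $\sigma-f\in\mathcal L$. Given two profiles, take $\mathbb D_1$-optimal couplings $(V_i,V_i')$, and let $\lambda_i^+$ be the law of $V_i\vee V_i'$.

Apply (1) to $f$ and $\boldsymbol\lambda\preceq\boldsymbol\lambda^+$, and then to $\sigma-f$ and $\boldsymbol\lambda'\preceq\boldsymbol\lambda^+$. Mean preservation gives

$$\int f\,d\big(M(\boldsymbol\lambda)-M(\boldsymbol\lambda')\big)\le\sum_i p_i\int\sigma\,d(\lambda_i^+-\lambda_i')+2\varepsilon\le\sum_i p_i\mathbb D_1(\lambda_i,\lambda_i')+2\varepsilon.$$

Every 1-Lipschitz $g$ is the difference of $(\sigma+g)/2$ and $(\sigma-g)/2$, both of which belong to $\mathcal L$. Kantorovich–Rubinstein duality yields

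$$\mathbb D_1\big(M(\boldsymbol\lambda),M(\boldsymbol\lambda')\big)\le2\sum_i p_i\mathbb D_1(\lambda_i,\lambda_i')+4\varepsilon.\tag{7}$$

First fix $n$, and suppose that the conclusion fails. There are then rules $M_k$ with weights $p^{(k)}$ and errors $\varepsilon_k\to0$, and profiles $\boldsymbol\lambda^{(k)}$ at which the distance from the mixture exceeds $\eta$. Pass to a subsequence along which

$$p^{(k)}\to p,\qquad\boldsymbol\lambda^{(k)}\to\boldsymbol\lambda,\qquad M_k(\boldsymbol\lambda^{(k)})\to\xi.$$

Then $\mathbb D_1(\xi,\sum_i p_i\lambda_i)\ge\eta$, and (7) gives $M_k(\boldsymbol\lambda)\to\xi$.

A pointwise cluster point of the $M_k$ is faithful, sign-preserving and, by (7), continuous. By Corollary 1 it is a linear pool, and mean preservation identifies its weights as $p$. Its value at $\boldsymbol\lambda$ is $\xi$, which is a contradiction.

To remove the dependence on $n$, fix an $\eta/6$-net of $(\mathcal P([0,1]^d),\mathbb D_1)$ with $L\ge2$ elements. Given a profile, assign unit $i$ to a nearest net element, with index $j(i)$. The rule

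$$(\xi_1,\dots,\xi_L)\mapsto M(\xi_{j(1)},\dots,\xi_{j(n)})$$

satisfies the hypotheses with the grouped weights. Choose $\varepsilon\le\eta/16$ small enough that the result for $L$ arguments gives accuracy $\eta/4$. By (7) and the triangle inequality,

$$\mathbb D_1\Big(M(\boldsymbol\lambda),\sum_i p_i\lambda_i\Big)\le\Big(\frac\eta3+4\varepsilon\Big)+\frac\eta4+\frac\eta6\le\eta.\qquad∎$$
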